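# Sharp outlier limits for subspace recovery through Hölder representations and convex losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A subspace can be extracted from mixed data by representing each $d$-dimensional subspace as a point of a convex set and minimizing a sum of convex losses, one per data point. We determine how many outliers such a program can withstand when its minimizer must be exactly the point representing the subspace. The inliers are uniform on the unit sphere of the subspace, the outliers are arbitrary, and the losses are bounded as functions of the data point. Over all $\alpha$-Hölder representations in any finite number of variables, the supremum of the tolerated outlier-to-inlier ratio equals $\mathbb E|u_1|^\alpha$, where $u$ is uniform on the unit sphere of $\mathbb R^d$. Semialgebraic programs of this form tolerate a ratio of at most $d^{-1/2}$. Nowhere Lipschitz representations, for which no efficient solver is claimed, tolerate any outlier fraction below one half. For hyperplanes, an explicit semidefinite program tolerates the ratio $(5d)^{-1/2}$, whereas no such loss on projection matrices reaches $1/d$.**

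***Index Terms*—Subspace Clustering, Convex Relaxation, Breakdown Point, Hölder Representation.**

## I. Introduction

Suppose that most points of a noise-free dataset lie in an unknown $d$-dimensional subspace of $\mathbb R^n$. The other points, called outliers, may for instance come from the other subspaces of an arrangement. Bako [1] represents the subspace by its orthogonal projector and relaxes the count of nonzero residuals into

$$\min_P\ \sum_j w_j\,|(I-P)y_j|\quad\text{s.t. } I\succeq P\succeq0,\ \operatorname{tr}P=d. \tag{1}$$

The count identifies a subspace under mild conditions, but the guarantee for (1) needs one subspace to carry nearly all the weight. We ask how much of this gap can be closed by choosing the best representation and the best convex loss.

Lerman, McCoy, Tropp and Zhang [2] study the same program under the name REAPER. For well-spread inliers, their analysis allows an adversarial outlier fraction of order $1/d$. They also note that the feasible set cannot be tightened, since it is the convex hull of the projectors. The order $1/d$ appears again for outlier pursuit [3]; see [4] for a comparison of guarantees. In regression, the breakdown point of generalized M-estimators decays with the dimension [5], and for fixed designs that of M-estimators depends on the growth exponent of the loss [6]. A recent barrier for convex functions of the residual is given in [7]. All these results keep the parametrization fixed. Quantifying over convex surrogates in all dimensions is familiar from classification [8].

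This note optimizes over the representation as well as the loss. For uniform inliers, bounded losses and exact recovery in the sense of Section II, the results are as follows.

| Class | Best outlier-to-inlier ratio |
|---|---|
| Projectors, any convex loss | at most $1/d$ |
| Semialgebraic programs of any size | at most $\mathbb E\lvert u_1\rvert$ |
| Lipschitz, or polynomial, representations | supremum $\mathbb E\lvert u_1\rvert\sim\sqrt{2/(\pi d)}$ |
| $\alpha$-Hölder representations, $0<\alpha<1$ | supremum $\mathbb E\lvert u_1\rvert^\alpha\asymp d^{-\alpha/2}$ |

The limits concern a single program whose unknown represents the subspace. They do not cover adaptive reweighting, programs with shared auxiliary variables whose optimal values depend on the outliers, or relaxations followed by rounding, such as [9].

## II. Description of the class of surrogates

Fix $1\le d<n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Data are normalized to the unit sphere $\mathbb S\subset\mathbb R^n$. Let $\mathcal G$ be the set of orthogonal projectors of rank $d$, and let $\sigma_P$ be the uniform probability measure on $\mathbb S\cap\operatorname{im}P$. Normalized isotropic Gaussian samples from a subspace have this law. Recall that for $P,P'\in\mathcal G$, both $\|P-P'\|$ and $\|(I-P')P\|$ equal the sine of the largest principal angle.

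**Definition 1.** *A convex surrogate consists of a convex set $K\subset\mathbb R^D$, an injective representation $x:\mathcal G\to K$, and convex losses $f_y:K\to\mathbb R$ for $y\in\mathbb S$. For each $\xi\in K$, the function $y\mapsto f_y(\xi)$ must be bounded and Borel. The surrogate recovers $P$ from a probability measure $\mu$ if $x(P)$ is the unique minimizer over $K$ of*
$$F_\mu(\xi)=\int f_y(\xi)\,d\mu(y).$$

Problem (1) is the case $x(P)=P$ and $\mu=\sum_jw_j\delta_{y_j}$, with weights summing to one. A convex regularizer can be absorbed in the losses. We assume no rotation invariance and no bound on $D$.

**Definition 2.** *A surrogate tolerates $\beta\in[0,1)$ if it recovers every $P\in\mathcal G$ from $(1-\beta)\sigma_P+\beta\nu$, for every probability measure $\nu$ on $\mathbb S$.*

Tolerating $\beta$ implies tolerating every smaller fraction. Taking $\nu=\sigma_{P'}$ shows that $1/2$ is never tolerated. For $u$ uniform on the unit sphere of $\mathbb R^d$, set

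$$m_p=\mathbb E|u_1|^p=\frac{\Gamma(\frac d2)\,\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac{d+p}2)},\qquad \beta_p=\frac{m_p}{1+m_p}. \tag{2}$$

Then $\sqrt{2/(\pi d)}\le m_1\le1/\sqrt d$, and $\beta_p\to1/2$ as $p\to0$.

## III. The limit imposed by the representation

Write $\varphi_y(P)=f_y(x(P))$, $F_P=F_{\sigma_P}$ and $\lambda=\beta/(1-\beta)$. A surrogate that tolerates $\beta$ satisfies

$$\lambda\,[\varphi_z(P)-f_z(\xi)]\le F_P(\xi)-F_P(x(P))\qquad(P\in\mathcal G,\ z\in\mathbb S,\ \xi\in K). \tag{3}$$

The points $x(P)$ may lie on the boundary of $K$, where convex functions need not be continuous. We first show that (3) forces Lipschitz behavior there.

**Lemma 1.** *Assume (3) with $\lambda>0$, and let $x$ be bounded on $O\subset\mathcal G$. Then there is $C$ such that*
$$|\varphi_z(P)-\varphi_z(P')|\le C\,|x(P)-x(P')|\qquad(P,P'\in O,\ z\in\mathbb S).$$

*Proof.* Work in the affine hull of $K$. Choose a full-dimensional simplex in $K$, and inside it a closed ball $B$ with center $c$ and radius $r>0$. Let $M$ bound $|f_y|$, for all $y$, at $c$ and at the vertices. Then $f_y\le M$ on $B$. Extending the segment from $\xi$ to $c$ until it leaves $B$, convexity gives
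$$f_y(\xi)\ge-M(1+2|\xi-c|/r)\qquad(\xi\in K).$$
Hence there is $M'$ with $f_y(c')-\varphi_y(P)\le M'$ for all $y$, all $c'\in B$ and all $P\in O$.

For distinct $P,P'\in O$, define $\eta\in(0,1)$ by $\eta/(1-\eta)=|x(P)-x(P')|/r$. Then
$$\xi:=(1-\eta)x(P)+\eta c=(1-\eta)x(P')+\eta c'$$
for some $c'\in B$. The first expression gives $F_P(\xi)-F_P(x(P))\le\eta M'$, and the second gives $f_z(\xi)-\varphi_z(P')\le\eta M'$. By (3),
$$\varphi_z(P)-\varphi_z(P')\le(1+1/\lambda)M'\eta .$$
Since $\eta\le|x(P)-x(P')|/r$, the claim follows by symmetry. □

**Theorem 1.** *Let $0<\alpha\le1$ and $\beta_\alpha<\beta<1$. If $x$ is $\alpha$-Hölder on some nonempty open subset of $\mathcal G$, then the surrogate does not tolerate $\beta$. More precisely, there are $P\in\mathcal G$ and $\xi\in K\setminus\{x(P)\}$ for which one of the following holds:*

*(a) $F_\mu(\xi)<F_\mu(x(P))$, where $\mu=(1-\beta)\sigma_P+\beta\delta_z$ for some $z\in\mathbb S$;*

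*(b) $f_y(\xi)\le f_y(x(P))$ for all $y\in\mathbb S$.*

The idea is that tilting a subspace by $t$ in one direction moves it away from an inlier by only $t|u_1|$. Recovery thus requires the losses to vary at scale $t|u_1|$ by a fixed proportion of their variation at scale $t$.

*Proof.* If (3) fails, we have (a). So assume (3), noting that $\lambda>m_\alpha$.

*Step 1: an averaged modulus.* Choose $P_*$ and $t_0\in(0,1)$ such that $x$ is $\alpha$-Hölder on the closed ball $O$ of radius $5t_0$ about $P_*$. Define
$$\Lambda(P,P')=\sup_z\,[\varphi_z(P)-\varphi_z(P')].$$
This function obeys the triangle inequality. It is nonnegative, by (3) applied at $P'$ with $\xi=x(P)$. Lemma 1 gives $\Lambda(P,P')\le C\|P-P'\|^\alpha$ on $O\times O$. In particular $\Lambda$ is continuous there, and $\varphi$ is bounded and jointly Borel on $\mathbb S\times O$.

Let $\zeta:\mathcal G\to[0,1]$ be Lipschitz, equal to $1$ within distance $2t_0$ of $P_*$ and to $0$ beyond distance $3t_0$. Let $R_a$ be the projector onto
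$$\operatorname{span}(e_1\cos a+e_{d+1}\sin a,\ e_2,\dots,e_d),$$
and let $U$ be a Haar-distributed orthogonal matrix. A *$t$-pair* is a random pair with the law of
$$(P,P')=(UR_0U^\top,\ UR_aU^\top),\qquad \sin a=t .$$
If two projectors are at distance $t$ and their ranges share a $(d-1)$-dimensional subspace, rotating both by $U$ gives a $t$-pair. For $0\le t\le t_0$, put
$$\omega(t)=\mathbb E\,[\zeta(P)\Lambda(P,P')],$$
so that $0\le\omega(t)\le Ct^\alpha$.

*Step 2: a recursion across scales.* Let $y=U(u,0)$, with $u$ as in (2) and independent of $U$. Given $U$, the point $y$ has law $\sigma_P$. Its distance to $\operatorname{im}P'$ is $t|u_1|<1$. Hence
$$(\operatorname{im}P'\cap y^\perp)\oplus\mathbb Ry$$
has dimension $d$. Let $P''$ be its projector. We use two facts.

1. Given $u$, the pair $(P',P'')$ is a $t|u_1|$-pair. Indeed, the ranges share $\operatorname{im}P'\cap y^\perp$, and the remaining angle is that between $y$ and $P'y$.
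2. The triples $(y,P,P'')$ and $(y,P'',P)$ have the same law. Both ranges contain $y$, so swapping their principal vectors in $y^\perp$ defines an orthogonal map that fixes $y$ and exchanges the ranges. Now apply Haar invariance, conditionally on $u$.

The three projectors are within $2t$ of one another. Thus all lie in $O$ whenever $\zeta$ is nonzero at one of them. Apply (3) with $\xi=x(P')$, take the supremum over $z$, multiply by $\zeta(P)$ and average:
$$\lambda\omega(t)\le\mathbb E\,\zeta(P)[\varphi_y(P')-\varphi_y(P)]
\le\mathbb E\,\zeta(P)\Lambda(P',P'')+\mathbb E\,\zeta(P)[\varphi_y(P'')-\varphi_y(P)].$$
In the first term on the right, replacing $\zeta(P)$ by $\zeta(P')$ costs $O(t^{1+\alpha})$. By fact 1, the result is $\mathbb E\,\omega(t|u_1|)$. By fact 2, the second term equals
$$\tfrac12\,\mathbb E\,[\zeta(P)-\zeta(P'')]\,[\varphi_y(P'')-\varphi_y(P)]=O(t^{1+\alpha}).$$
Therefore, for some constant $C'$,

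$$\lambda\,\omega(t)\le\mathbb E\,\omega(t|u_1|)+C't^{1+\alpha}\qquad(0\le t\le t_0). \tag{4}$$

*Step 3: conclusion.* Set $b=C'/(\lambda-m_\alpha)$ and
$$H=\sup_{0<t\le t_0}t^{-\alpha}\big(\omega(t)-bt^{1+\alpha}\big)_+<\infty .$$
Since $m_{1+\alpha}\le m_\alpha$, inequality (4) gives $\lambda\omega(t)\le m_\alpha Ht^\alpha+\lambda bt^{1+\alpha}$. Thus $\lambda H\le m_\alpha H$. It follows that $H=0$, that is, $\omega(t)\le bt^{1+\alpha}$.

Let $a=\arcsin t_0$ and $P_i=UR_{ia/k}U^\top$ for $0\le i\le k$. The event $\mathcal E=\{\|P_0-P_*\|\le t_0\}$ has positive probability, and on it $\zeta(P_i)=1$ for all $i$. By the triangle inequality,
$$\mathbb E\,[\mathbf 1_{\mathcal E}\,\Lambda(P_0,P_k)]\le k\,\omega(\sin(a/k))\le b\,a^{1+\alpha}k^{-\alpha}.$$
The left side does not depend on $k$, so it vanishes. Hence $\Lambda(P_0,P_k)=0$ for some $U$. This is (b), with $P=P_k$ and $\xi=x(P_0)$. □

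### A. Semialgebraic programs

For the usual kinds of convex programs, the regularity of $x$ is automatic.

**Corollary 1.** *If $K$ and the function $(y,\xi)\mapsto f_y(\xi)$ are semialgebraic, then the surrogate tolerates no $\beta>\beta_1$, whatever $x$ and $D$ are.*

*Proof.* Suppose it does. Then $x(P)$ is the unique minimizer of $F_P$. Moreover, $F_P(\xi)$ is the mean over the unit ball of $g\mapsto f_{Pg/|Pg|}(\xi)$, extended by zero where $Pg=0$. We use two published facts.

- If a semialgebraic function is Lebesgue integrable in some of its variables for every value of the others, then its integral is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [10].
- A map definable in this structure on a nonempty open set is $C^1$ on a nonempty open subset [11].

By the first fact, $(P,\xi)\mapsto F_P(\xi)$ is definable, and hence so is $x$. By the second, applied in a rational chart of $\mathcal G$, the map $x$ is Lipschitz on some open set. This contradicts Theorem 1. □

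The corollary covers linear, second-order cone and semidefinite surrogates with coefficients semialgebraic in $y$. Slack variables attached to individual data points are allowed, since minimizing over them preserves convexity and semialgebraicity.

### B. Finite data on two subspaces

The failure also occurs under the identifiability hypotheses of [1]. As there, points are in *general position* in a subspace if any $d$ of them are linearly independent.

**Corollary 2.** *In Theorem 1, suppose also that $\beta<1/2$ and that the losses are continuous in $y$. Then there are $P\in\mathcal G$ and a second $d$-dimensional subspace $S$ with the following property. For every large $N$, some set of $N$ points has $\lfloor\beta N\rfloor$ points in $S$ and the rest in $\operatorname{im}P$, is in general position in each, and satisfies:*

1. *$P$ uniquely minimizes the number of nonzero residuals over $\mathcal G$;*
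2. *the surrogate does not recover $P$ from the equally weighted data.*

*Proof.* In case (a), the strict inequality holds with a uniform margin for all $z$ in some open cap $Z$, which can be chosen disjoint from $\operatorname{im}P$. In case (b), take any open cap disjoint from $\operatorname{im}P$. Choose $S$ meeting $Z$. Draw $\lfloor\beta N\rfloor$ points uniformly from $S\cap Z$ and the others from $\sigma_P$.

General position holds almost surely. Any third $d$-dimensional subspace then contains at most $2(d-1)$ points, which gives 1 for large $N$. Statement 2 always holds in case (b). In case (a) it holds with probability tending to one, by the law of large numbers. □

### C. Projection matrices

The representation used in (1) is subject to a stronger restriction.

**Proposition 1.** *If $x(P)=P$ and the surrogate tolerates $\beta$, then $\beta<1/(d+1)$.*

*Proof.* We may assume $\beta>0$. By Lemma 1, $\varphi$ is bounded and jointly Borel. Let $a$ and $b$ be the means of $\varphi_y(P)$ over rotation-invariant random pairs with $Py=y$ and with $Py=0$, respectively.

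Draw $P$ uniformly, $y$ from $\sigma_P$, and $z$ uniformly from $\mathbb S\cap\ker P$. Put $V=\operatorname{im}P\oplus\mathbb Rz$ and $\xi=\frac d{d+1}(P+zz^\top)$. For any orthonormal basis $v_0,\dots,v_d$ of $V$, the matrix $\xi$ is the average of the projectors onto the spaces $V\cap v_i^\perp$.

Complete $y$ to a uniformly random such basis. By convexity, $f_y(\xi)$ is at most a random variable of mean $(da+b)/(d+1)$. The same holds for $f_z(\xi)$. Recovery from $\sigma_P$ and from $(1-\beta)\sigma_P+\beta\delta_z$ therefore gives
$$a<\frac{da+b}{d+1},\qquad(1-\beta)a+\beta b<\frac{da+b}{d+1}.$$
The first inequality says that $b>a$. The second then says that $\beta<1/(d+1)$. □

## IV. Attaining the limit

We now show that the constant in Theorem 1 is exact. The constructions apply to every probability measure $\mu$, including finite weighted datasets. Define
$$\mathfrak m_p(\mu,P)=\min_{v\in\mathbb S\cap\operatorname{im}P}\int_{\operatorname{im}P}|v^\top y|^p\,d\mu(y).$$
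For $p=1$, this is the permeance statistic of [2]. Taking for $v$ a top right singular vector of $AP$ shows that every matrix $A$ satisfies

$$\int_{\operatorname{im}P}|Ay|^p\,d\mu(y)\ge\mathfrak m_p(\mu,P)\,\|AP\|^p. \tag{5}$$

**Theorem 2.** *Let $0<\gamma\le1$, and let either $0<\alpha<p<1$ or $\alpha=p=1$. There is a surrogate, depending only on $n,d,\alpha,p,\gamma$, that recovers $P$ from $\mu$ whenever*

$$\mathfrak m_p(\mu,P)\ge\mu(\mathbb S\setminus\operatorname{im}P)+\gamma. \tag{6}$$

*Its representation is $\alpha$-Hölder on all of $\mathcal G$, and is polynomial when $\alpha=1$.*

Both cases use the same construction. Let $\mathcal V$ be a finite-dimensional space of $\alpha$-Hölder functions on $\mathcal G$ that contains the affine functions. Let $x(P)\in\mathcal V^*$ be evaluation at $P$, and let $K=\operatorname{conv}x(\mathcal G)$. Then $x$ is injective and $\alpha$-Hölder. With $\psi_y(P)=|(I-P)y|^p$, set

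$$f_y(\xi)=\sup\{\xi(q):\ q\in\mathcal V,\ q\le\psi_y\text{ on }\mathcal G\}. \tag{7}$$

These losses are convex and take values in $[0,1]$. They are continuous in $y$, because $|\psi_y-\psi_{y'}|\le|y-y'|^p$ and $\mathcal V$ contains the constants. Also $f_y(x(P))\le\psi_y(P)$.

Fix $P$ and $\mu$ satisfying (6), and write $\mathfrak m=\mathfrak m_p(\mu,P)$ and $\beta=\mu(\mathbb S\setminus\operatorname{im}P)$. Any $\xi\in K\setminus\{x(P)\}$ has the form $\mathbb E\,x(P')$, where $P'$ is a random projector with finitely many values and $\theta=\|P'-P\|$ is not almost surely zero. It suffices to choose $\mathcal V$, independently of $P$ and $\mu$, so that

$$\Phi:=F_\mu(\xi)-\int\psi_y(P)\,d\mu(y)>0. \tag{8}$$

### A. Rough representations

We need one finite-dimensional space that approximates every translate of $|t|^p$, with small relative error at all small scales. Grouping widely separated scales in one coordinate is an idea from the embeddings of Kahane [12] and Assouad [13]. The correction $B$ below is a paraproduct, of the kind used for rough signals in [14].

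**Lemma 2.** *Let $0<\alpha<p<1$ and $\eta>0$. There is a finite-dimensional space $\mathcal W$ of $\alpha$-Hölder functions on $\mathbb R$ such that, for every $a\in\mathbb R$, some $w\in\mathcal W$ satisfies*
$$\big|w(t)-|t-a|^p\big|\le\eta\,|t-a|^p\qquad(|t-a|\le1).$$

*Proof.* For $0<q<1$ and $L\ge2$, splitting the sum at $L^k|s|=1$ gives

$$\sum_{k\in\mathbb Z}L^{-kq}\min(2,L^k|s|)\le c_q|s|^q, \tag{9}$$

with $c_q$ independent of $L$. Put $\alpha'=p-\alpha$. For $k,l\ge0$, define
$$A_k(t)=L^{-k\alpha}e^{iL^kt},\qquad Z_l(t)=L^{-l\alpha'}e^{-iL^lt},$$
and let $A=\sum_kA_k$, $Z=\sum_lZ_l$ and $B=\sum_{l<k}A_kZ_l$. These series converge absolutely to bounded functions. With $s=t-a$, expansion gives

$$\begin{aligned}
B(t)-B(a)-Z(a)[A(t)-A(a)]={}&\sum_{k\ge0}L^{-kp}(1-e^{iL^ks})\\
&+\sum_{l<k}A_k(t)[Z_l(t)-Z_l(a)]\\
&-\sum_{l>k}Z_l(a)[A_k(t)-A_k(a)].
\end{aligned} \tag{10}$$

In each of the last two sums, sum first over the larger index and then use (9). Their total modulus is at most $c(L^{-\alpha}+L^{-\alpha'})|s|^p$, with $c$ independent of $L$. The first sum is $O(|s|^p)$, and its real part is
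$$W_L(s)=\sum_{k\ge0}L^{-kp}(1-\cos L^ks).$$
By (9), $A$ is $\alpha$-Hölder. By (10) and boundedness, so is $B$. For fixed $a$, the real part of the left side of (10) is a linear combination of $1,\operatorname{Re}A,\operatorname{Im}A,\operatorname{Re}B$.

It remains to build $|s|^p$ from dilates of $W_L$. The continuous function $g(v)=e^{-pv}(1-\cos e^v)$ satisfies $0\le g(v)\le2e^{-p|v|}$. Hence $h\sum_jg(v+jh)\to\int g>0$ as $h\to0$, uniformly in $v$. Taking $v=\log|s|$, we obtain $\rho=e^h>1$ and $c_1>0$ such that
$$c_1\sum_{j\in\mathbb Z}\rho^{-jp}(1-\cos\rho^js)$$
is within $\eta|s|^p/3$ of $|s|^p$. For large $J$ and $|s|\le1$, the terms with $j<-J$ contribute at most $\eta|s|^p/3$, since $1-\cos r\le r^2/2$. With $L=\rho^M$, the other terms add up to
$$c_1\sum_{j=-J}^{M-J-1}\rho^{-jp}\,W_L(\rho^js).$$
Approximate each summand using (10) at $(\rho^jt,\rho^ja)$. The total error is at most
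$$c_1cM(\rho^{-M\alpha}+\rho^{-M\alpha'})|s|^p,$$
which is at most $\eta|s|^p/3$ for large $M$. We can thus take for $\mathcal W$ the span of $1$ and of these $M$ dilates of $\operatorname{Re}A,\operatorname{Im}A,\operatorname{Re}B$. □

*Proof of Theorem 2 for $\alpha<1$.* Let $\Delta=P'-P$ and $\eta=\gamma/(5n)$. Rotation invariance gives
$$|\Delta y|^p=c_0\int_{\mathbb S}|g^\top\Delta y|^p\,dg,$$
where $c_0$ depends only on $n$ and $p$. Rounding $g$ and $y$ to a finite $\varepsilon$-net of $\mathbb S$ changes the integrand by at most $(2\varepsilon\theta)^p$. For net points $g,y$, apply Lemma 2 with $t=g^\top P'y$ and $a=g^\top Py$, noting that $|t-a|\le\theta\le1$.

Let $\mathcal V$ be spanned by the affine functions and the functions $P'\mapsto w(g^\top P'y)$, with $w\in\mathcal W$ and $g,y$ in the net. Take $\varepsilon$ and the error in Lemma 2 small enough. Then for every $P$ and every $y\in\mathbb S$, some $h_y\in\mathcal V$ satisfies
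$$\big|h_y(P')-|\Delta y|^p\big|\le\eta\,\theta^p\qquad(P'\in\mathcal G).$$
Since $\theta^p\le\sum_i|\Delta e_i|^p\le n\theta^p$, the function $\ell=2\sum_ih_{e_i}$ obeys $\theta^p\le\ell\le3n\theta^p$.

For $y\in\operatorname{im}P$ we have $\psi_y(P')=|\Delta y|^p$. So $h_y-\eta\ell$ is admissible in (7), and
$$f_y(\xi)\ge\mathbb E\,|\Delta y|^p-4n\eta\,\mathbb E\,\theta^p.$$
For $z\notin\operatorname{im}P$ we have $\psi_z(P')\ge\psi_z(P)-|\Delta z|^p$. So $\psi_z(P)-h_z-\eta\ell$ is admissible, and
$$f_z(\xi)\ge\psi_z(P)-(1+4n\eta)\,\mathbb E\,\theta^p.$$
Integrate these bounds and use (5) with $\|\Delta P\|=\theta$. This gives $\Phi\ge(\mathfrak m-\beta-4n\eta)\,\mathbb E\,\theta^p>0$. □

### B. Polynomial representations

A polynomial cannot approximate $|t|$ with small relative error near zero. We instead use linear minorants near $P$ and pass gradually to even ones away from $P$.

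*Proof of Theorem 2 for $\alpha=p=1$.* Fix an integer $k\ge9d/\gamma^4$ and put $\varepsilon=\gamma^2/(9k)$. By the Weierstrass theorem, some polynomial in $s$ lies between $1/(\sqrt s+\varepsilon)$ and $1/(\sqrt s+\varepsilon/2)$ on $[0,1]$. Multiplying it by $s$ gives a polynomial $G$ with
$$\frac{t^2}{t+\varepsilon}\le G(t^2)\le t\qquad(0\le t\le1).$$
Let $\mathcal V$ consist of the polynomials of degree at most $k+\deg G$ in the entries of $P'$. Define
$$\kappa=\beta/\mathfrak m,\qquad\tau=\operatorname{tr}\big(P(I-P')\big),\qquad\chi=1-(1-\tau/d)^k .$$
Since $\theta^2\le\tau\le d\theta^2$, we have

$$0\le\chi\le\min(1,k\theta^2),\qquad\theta(1-\chi)\le\theta e^{-k\theta^2/d}\le\sqrt{d/k}. \tag{11}$$

*Inliers.* For $y\in\operatorname{im}P$, let $r=(I-P')y$. Note that $|r|^2=y^\top(I-P')y$ is affine in $P'$. For every vector $a$ with $|a|\le\kappa$, the polynomial
$$(1-\chi)\,a^\top r+(1-\kappa+\kappa\chi)\,G(|r|^2)$$
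is at most $|r|$, so it is admissible in (7). Put $R=\mathbb E[(1-\chi)(I-P')]$. The best choice of $a$ makes the mean of the first term equal to $\kappa|Ry|$. Integrating and using (5),

$$\int_{\operatorname{im}P}f_y(\xi)\,d\mu\ge\beta\|RP\|+\mathbb E[(1-\kappa+\kappa\chi)J],\qquad J=\int_{\operatorname{im}P}G(|r|^2)\,d\mu. \tag{12}$$

The function $t^2/(t+\varepsilon)$ is convex, increasing and zero at zero. Jensen's inequality and (5) give $J\ge(\mathfrak m\theta)^2/(\mathfrak m\theta+\varepsilon)$. As $\mathfrak m\le1$,

$$J\ge\mathfrak m\theta-\varepsilon,\qquad J\ge\frac{\mathfrak m^2\theta^2}{\theta+\varepsilon}. \tag{13}$$

*Outliers.* For $z\notin\operatorname{im}P$, let $e=(I-P)z/\psi_z(P)$. The affine function $e^\top(I-P')z$ is admissible, so $f_z(\xi)\ge\psi_z(P)-\mathbb E[e^\top P'z]$. Since $Pe=0$, we have $|P'e|\le\theta$. Writing $z=Pz+\psi_z(P)e$, we obtain both
$$e^\top P'z\le\theta\qquad\text{and}\qquad e^\top P'z\le-e^\top(I-P')Pz+\theta^2.$$
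Combining these with weights $\chi$ and $1-\chi$ gives

$$f_z(\xi)\ge\psi_z(P)-\|RP\|-\mathbb E[\chi\theta+(1-\chi)\theta^2]. \tag{14}$$

*Sum.* Integrate (14) over the outliers and add (12). The terms in $\|RP\|$ cancel. Using (11), (13) and $(1-\kappa)\mathfrak m^2\ge\gamma^2$,
$$\begin{aligned}
\Phi&\ge\mathbb E\big[(1-\kappa)J+\kappa\chi(J-\mathfrak m\theta)-\beta(1-\chi)\theta^2\big]\\
&\ge\mathbb E\Big[\frac{\theta^2}{\theta+\varepsilon}\Big(\gamma^2-(\theta+\varepsilon)(k\varepsilon+1-\chi)\Big)\Big].
\end{aligned}$$
By (11), $(\theta+\varepsilon)(k\varepsilon+1-\chi)\le3k\varepsilon+\sqrt{d/k}\le2\gamma^2/3$. This proves (8). □

**Corollary 3.** *For $1\le d<n$ and $0<\alpha\le1$, the supremum of the fractions tolerated by surrogates with an $\alpha$-Hölder representation is exactly $\beta_\alpha$. In particular, every $\beta<1/2$ is tolerated by some finite-dimensional convex surrogate.*

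*Proof.* Theorem 1 gives the upper bound. If $\beta<\beta_\alpha$, choose $p$ slightly above $\alpha$, or $p=1$ when $\alpha=1$, so that $\gamma=(1-\beta)m_p-\beta>0$. Every measure $(1-\beta)\sigma_P+\beta\nu$ then satisfies (6). The last claim follows because $\beta_\alpha\to1/2$ as $\alpha\to0$. □

## V. Special case of hyperplanes

The surrogates of Section IV can be very large, and we give no efficient way to evaluate (7). For $n=d+1$, a program of polynomial size comes within a constant factor of the limit in Corollary 1. It uses a fourth-moment relaxation, a tool also applied to sparse vector problems in [15].

Let $K$ be the set of fully symmetric tensors $T\in(\mathbb R^n)^{\otimes4}$ that, viewed as $n^2\times n^2$ matrices, are positive semidefinite with trace one. Put $Q_{ij}=\sum_kT_{ijkk}$, so that $Q\succeq0$ and $\operatorname{tr}Q=1$. Represent $P=I-bb^\top$, with $|b|=1$, by $b^{\otimes4}$. With $c=\sqrt{(d+2)/3}$, define

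$$f_y(T)=\max\Big\{|Qy|,\ \ \frac{3c}2\,y^\top Qy-\frac{c^3}2\,\langle T,y^{\otimes4}\rangle\Big\}. \tag{15}$$

Minimizing a finite sum of these losses over $K$ is a semidefinite program.

**Theorem 3.** *Let $n=d+1$ and $\beta/(1-\beta)\le1/\sqrt{5d}$. Then (15) tolerates $\beta$. Moreover, fix $P$ and replace $\sigma_P$ by the empirical measure of $N\ge Cd^4$ independent samples from it, where $C$ is an absolute constant. With probability at least $0.9$, the surrogate still recovers $P$ for all $\nu$ simultaneously.*

*Proof.* Since $3s-s^3\le2$ for $s\ge0$, we have $f_y(b^{\otimes4})=|b^\top y|$. Given $T\in K$, put $\tau=\operatorname{tr}(PQ)$ and $v=PQb$. Then $Qb-b=v-\tau b$, so every $z\in\mathbb S$ satisfies

$$f_z(T)\ge|b^\top Qz|\ge f_z(b^{\otimes4})-\sqrt{\tau^2+|v|^2}. \tag{16}$$

For $y\in\operatorname{im}P$, we have $|Qy|\ge|v^\top y|$. Hence $F_P(T)\ge m_1|v|$. Next, $T\succeq0$ implies $\operatorname{tr}(T(P\otimes P))\le\operatorname{tr}(T(P\otimes I))=\tau$. Averaging the second entry of (15) therefore gives
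$$F_P(T)\ge\frac{3c\,\tau}{2d}-\frac{c^3}2\cdot\frac{3\operatorname{tr}(T(P\otimes P))}{d(d+2)}\ge\frac{c\,\tau}d\ge\frac\tau{\sqrt{3d}}.$$
Together, the two bounds yield

$$\tau^2+|v|^2\le(3+\pi/2)\,d\,F_P(T)^2. \tag{17}$$

Since $3+\pi/2<5$, inequalities (16) and (17) show that the objective is strictly larger at $T$ than at $b^{\otimes4}$ unless $\tau=0$. If $\tau=0$, positivity and symmetry give $T(P\otimes I)=T(I\otimes P)=0$, whence $T=b^{\otimes4}$.

For the empirical measure, let $E_2$ and $E_4$ be the errors in its second and fourth moment matrices. They are supported on the ranges of $P$ and $P\otimes P$, so
$$|\operatorname{tr}(QE_2)|\le\tau\|E_2\|,\qquad|\operatorname{tr}(TE_4)|\le\tau\|E_4\|.$$
Each error has mean squared Frobenius norm at most $1/N$. By symmetrization and contraction, the largest error in the mean of $|w^\top y|$ over unit vectors $w$ has expectation at most $4/\sqrt N$. Markov's inequality shows that, with probability at least $0.9$, both bounds leading to (17) persist up to a factor $1-O(d^2/\sqrt N)$. For large $C$, this is absorbed by the gap between $3+\pi/2$ and $5$. □

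Since $m_1\le1/\sqrt d$, no semialgebraic surrogate of any size improves on this ratio by more than a factor $\sqrt5$.

## VI. Conclusion

For uniform inliers and arbitrary outliers, the best exact-recovery tolerance of a convex surrogate is determined by the Hölder exponent of its representation. Projection matrices cannot reach the outlier fraction $1/(d+1)$. Polynomial representations gain a factor of order $\sqrt d$, and no Lipschitz representation or semialgebraic surrogate gains more. Nowhere Lipschitz representations approach the identifiability limit of one half. Two questions remain open: whether the supremum $\beta_\alpha$ is itself tolerated when $d\ge2$, and whether a semidefinite surrogate of polynomial size attains the order $d^{-1/2}$ in every codimension.
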